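\documentclass[onecolumn,letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ce}{\mathcal{C}_{\mathrm{e}}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\LMI}{\mathrm{L}}
\newcommand{\m}{{\mathrm{m}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\allowdisplaybreaks
\begin{document}

\title{Controller synthesis with arbitrary common Lyapunov functions\\ for input-state data with energy-bounded measurement errors}
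\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown discrete-time linear system is to be stabilized from input-state data whose measurement errors obey an energy bound.
The known exact linear matrix inequality (LMI) for this task presupposes a linear gain and a quadratic Lyapunov function common to all systems consistent with the data.
We remove the restrictions to linear gains and to quadratic functions.
We give a sequence of LMIs, starting with the known one, such that one of them is feasible if and only if some state feedback admits some common Lyapunov function.
No signal-to-noise condition is assumed.
We also determine the largest possible benefit of each level: the $d$-th LMI enlarges the tolerated energy bound by a factor of at most $\cot^2(\pi/(2d+2))$ over the first, and this constant is sharp already for two states and one input.
It equals $3$ for $d=2$ and is unbounded in $d$.
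\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a discrete-time linear system is known only through a finite record of inputs and states, and that actuators and sensors have corrupted this record.
A bound on the errors then singles out a set of systems that could have produced the record.
A guarantee for the actual system has to hold on the whole set, and the usual guarantee is a Lyapunov function shared by all closed loops.

For an energy bound on the measurement errors, Bisoffi, Li, De Persis and Monshizadeh \cite[Thm.~1]{source} proved that, under a signal-to-noise condition, one linear matrix inequality (LMI) decides whether such a guarantee exists with a \emph{linear} feedback and a \emph{quadratic} Lyapunov function.
When their LMI is infeasible, it remains open whether the data are too poor or the two classes are too narrow.
We answer this question by an exact convex condition for arbitrary feedbacks and arbitrary common Lyapunov functions.
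We also show that the two restrictions can cost an arbitrarily large factor in tolerated error energy.

\emph{Related literature.}
Exact LMIs for quadratic stabilization from data with process disturbances appear in \cite{slemma,petersen}, and \cite{source} treats measurement errors.
The strongest exact LMI result that we know for the setting of \cite{source} is by Kaminaga and Sasahara \cite{ks}, who dispense with the signal-to-noise condition and allow more general perturbations.
Their feedback is still linear and their Lyapunov function quadratic.
The sum-of-squares programs of \cite{miller} address errors bounded pointwise in time and also return linear gains.

In model-based control of polytopic systems, it is classical that nonquadratic Lyapunov functions \cite{blanchini} and nonlinear feedbacks \cite{bm} can be needed.
For systems switching among finitely many known modes, a complete LMI hierarchy based on graphs is given in \cite{lima1}, and \cite{lima2} shows that controller memory is superfluous.
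The set considered here is in general neither a polytope nor bounded.
We borrow three ideas from this literature.
Sos-convex forms serve as Lyapunov functions for stability analysis in \cite{aj}.
Polynomial support functions make the search for controlled invariant sets convex in \cite{ltj,lj}.
Even powers summed over trajectories yield the estimates of the joint spectral radius in \cite{bn,pj}.
Finally, \cite{shakouri} stabilizes any compact set of stabilizable time-invariant systems by nonlinear dynamic feedback, without a common Lyapunov function of the plant state; see Remark~\ref{rem:scope}.

\emph{Contribution.}
For the energy bound, we introduce LMIs $\LMI_1,\LMI_2,\dots$ whose sizes do not depend on the number of samples.
The first is the condition of \cite{source,ks}, and its feasibility implies that of all the others (Proposition~\ref{prop:first}).
Theorem~\ref{thm:exact} shows that some $\LMI_d$ is feasible if and only if some state feedback admits some common Lyapunov function.
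It provides a continuous feedback, and it bounds the required level $d$ using only an achievable decay rate and the rank of the energy bound.
Theorem~\ref{thm:upper} shows that level $d$ enlarges the tolerated energy bound by a factor of at most
\begin{equation}
\label{gamma}
\gamma_d:=\cot^2\frac{\pi}{2d+2},
\end{equation}
in every dimension.
Theorem~\ref{thm:sharp} shows that every smaller factor occurs for a single trajectory of a system with two states and one input, with an energy bound that is a multiple of the identity.
Note that $\gamma_1=1$, $\gamma_2=3$, $\gamma_3=3+2\sqrt2$ and $\gamma_d\sim 4d^2/\pi^2$.

\section{Preliminaries}

\subsection{Notation}
\label{sec:notation}

We write $|v|$ for the Euclidean norm, $(v,w)$ for the column obtained by stacking $v$ and $w$, $M^\dagger$ for the Moore--Penrose inverse, and $\Ex$ for expectation.
For a function $f$ on $\real^2$, $\langle f\rangle$ is its mean over the unit circle.

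A \emph{form} is a homogeneous polynomial, and it is \emph{sos} if it is a sum of squares of polynomials.
A form $p$ of degree $2d$ is \emph{sos-convex} if $w^\top\nabla^2p(v)\,w$ is sos in $(v,w)$.
Such a form is convex and sos \cite[Lemma~2.3]{aj}; even powers of linear forms are examples.
For a fixed degree, the sos forms and the sos-convex forms are closed convex cones, and membership in either is an LMI in a Gram matrix.

Both $|v|^{2d}$ and $w^\top\nabla^2(|v|^{2d})\,w$ have positive definite Gram matrices, the latter in the monomials of degree $d-1$ in $v$ and degree one in $w$.
Hence $|v|^{2d}$ is an interior point of both cones.
By a linear change of variables, so is the $d$-th power of any positive definite quadratic form.
We often use the identity
\begin{equation}
\label{powers}
f^k-g^k=(f-g)\sum_{i=0}^{k-1}f^ig^{k-1-i},
\end{equation}
in which the sum is sos whenever $f$ and $g$ are.

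\subsection{Two results on polynomials}

The first result will replace an ellipsoid of successor states by a finite average.
Fix integers $r,d\ge1$.
By Carath\'eodory's theorem, there is a random unit vector $w\in\real^r$ with finitely many values whose moments up to order $2d$ are those of the uniform distribution on the sphere.
Its odd moments up to this order vanish and
\begin{equation}
\label{moments}
\Ex(w^\top z)^{2k}=|z|^{2k}\prod_{i=0}^{k-1}\frac{1+2i}{r+2i},\qquad k=0,\dots,d.
\end{equation}
Define
\begin{equation}
\label{beta}
\beta_{r,d}:=2\prod_{i=0}^{d-1}\frac{r+2i}{1+2i}\le 2(d+1)^{r-1},
\end{equation}
where the inequality holds because the $i$-th factor is at most $\big(1+\frac1{i+1}\big)^{r-1}$.

\begin{proposition}
\label{prop:step}
Let $\ell$, $z$, $\eta$ be linear functions of a vector variable, with values in $\real$, $\real^r$, $\real^l$, and let $b\in\real^l$.
There is an sos form $\sigma$ of degree $2d-2$ such that
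\begin{equation}
\label{step}
\beta_{r,d}\,\Ex\big(\ell+|b|\,w^\top z\big)^{2d}-(\ell+b^\top\eta)^{2d}-\sigma\cdot\big(|z|^2-|\eta|^2\big)\quad\text{is sos.}
\end{equation}
For fixed $z$ and $\eta$, the coefficients of $\sigma$ are forms of degree $2d$ in $b$ and the coefficients of $\ell$.
\end{proposition}

\begin{proof}
Let $f:=|b|^2|z|^2$ and $g:=(b^\top\eta)^2$.
Each product in \eqref{moments} is at least $2/\beta_{r,d}$.
By the binomial theorem,
\[
\beta_{r,d}\,\Ex\big(\ell+|b|\,w^\top z\big)^{2d}-2\sum_{k=0}^d\binom{2d}{2k}\ell^{2d-2k}f^k
\]
is sos, and so is
\[
2\sum_{k=0}^d\binom{2d}{2k}\ell^{2d-2k}g^k-(\ell+b^\top\eta)^{2d}=(\ell-b^\top\eta)^{2d}.
\]
By \eqref{powers},
\[
2\sum_{k=0}^d\binom{2d}{2k}\ell^{2d-2k}(f^k-g^k)=(f-g)\tau,\qquad
\tau:=2\sum_{k=1}^d\binom{2d}{2k}\ell^{2d-2k}\sum_{i=0}^{k-1}f^ig^{k-1-i},
\]
and $\tau$ is sos.
Finally, $f-g=|b|^2(|z|^2-|\eta|^2)+(|b|^2|\eta|^2-g)$, where the last bracket is a nonnegative quadratic form.
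Adding the three displays gives \eqref{step} with $\sigma:=|b|^2\tau$.
\end{proof}

The second result is the origin of the constant \eqref{gamma}.
It rests on Fej\'er's inequality \cite{fejer}: if $f(t)=\sum_{|k|\le d-1}f_ke^{\mathrm{i}kt}$ is nonnegative, then $|f_1|\le f_0\cos\frac{\pi}{d+1}$, and $f_1=f_0\cos\frac{\pi}{d+1}$ for
\begin{equation}
\label{kernel}
f(t)=\Big|\sum_{k=1}^{d}\sin\frac{k\pi}{d+1}\,e^{\mathrm{i}kt}\Big|^2 .
\end{equation}

\begin{proposition}
\label{prop:fejer}
(a) Let $g$ be a standard Gaussian vector and $\sigma$ a nonnegative polynomial of degree at most $2d-2$.
If $a$ and $b$ are nonnegative quadratic forms with $\Ex\,b(g)\le\Ex\,a(g)$, then
\[
\Ex[\sigma(g)b(g)]\le\gamma_d\,\Ex[\sigma(g)a(g)].
\]
(b) There is a nonzero sos form $\sigma_0$ of degree $2d-2$ in $y\in\real^2$ with $\langle\sigma_0y_2^2\rangle=\gamma_d\langle\sigma_0y_1^2\rangle$.
\end{proposition}

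\begin{proof}
(a) Let $m_-$ and $m_+$ be the minimum and maximum of $\Ex[\sigma(g)(v^\top g)^2]$ over unit vectors $v$, attained at $v_-$ and $v_+$.
Diagonalizing $a$ and $b$ gives $\Ex[\sigma b]\le m_+\Ex\,b$ and $\Ex[\sigma a]\ge m_-\Ex\,a$.
It thus suffices to show $m_+\le\gamma_dm_-$, which is trivial in dimension one.

In higher dimension, take a plane containing $v_-$ and $v_+$.
Condition on the component of $g$ orthogonal to the plane and on the length of its component in the plane.
The remaining angle $\vartheta$ is uniform, and $\sigma$ becomes a nonnegative trigonometric polynomial in $\vartheta$ of degree at most $2d-2$.
Then $\frac12(\sigma(\vartheta)+\sigma(\vartheta+\pi))=f(2\vartheta)$ with $f\ge0$ of degree at most $d-1$.
For any $\vartheta_0$, the mean of $\sigma(\vartheta)\cos^2(\vartheta-\vartheta_0)$ is $\frac12\big(f_0+\operatorname{Re}(f_1e^{2\mathrm{i}\vartheta_0})\big)$.
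By Fej\'er's inequality it lies between
\[
f_0\sin^2\frac{\pi}{2d+2}\qquad\text{and}\qquad f_0\cos^2\frac{\pi}{2d+2}.
\]
So the conditional expectation for $v_+$ is at most $\gamma_d$ times that for $v_-$, and $m_+\le\gamma_dm_-$ follows.

(b) With $\mathsf{z}:=y_2+\mathrm{i}y_1$, take $\sigma_0:=\big|\sum_{k=1}^d\sin\frac{k\pi}{d+1}\,\mathsf{z}^{k-1}\bar{\mathsf{z}}^{d-k}\big|^2$, a sum of two squares.
For $\mathsf{z}=e^{\mathrm{i}\vartheta}$ it equals $f(2\vartheta)$ with $f$ in \eqref{kernel}.
Hence $\langle\sigma_0y_1^2\rangle$ and $\langle\sigma_0y_2^2\rangle$ are the lower and the upper value displayed above.
\end{proof}

\section{Problem formulation}
\label{sec:problem}

We adopt the experiment and the energy bound of \cite{source}.
The plant is
\begin{equation}
\label{plant}
x^+=A^\star x+B^\star u,\qquad x\in\real^n,\ u\in\real^m,
\end{equation}
with $Z^\star:=[A^\star\ B^\star]$ unknown.
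One records $u^\m=u+e_u$ at times $0,\dots,T-1$ and $x^\m=x+e_x$ at times $0,\dots,T$, and forms
\[
X_1^\m:=\bmat{x^\m(1)&\cdots&x^\m(T)},\qquad
S:=\bmat{X_0^\m\\U_0^\m}:=\bmat{x^\m(0)&\cdots&x^\m(T-1)\\u^\m(0)&\cdots&u^\m(T-1)}.
\]
Throughout, the unknown vectors $\epsilon(k):=(e_x(k+1),e_x(k),e_u(k))$ satisfy
\begin{equation}
\label{energy}
\sum_{k=0}^{T-1}\epsilon(k)\epsilon(k)^\top\preceq\Theta=\bmat{\Theta_{11}&\Theta_{12}\\\Theta_{12}^\top&\Theta_{22}}
\end{equation}
for a known $\Theta\succeq0$, where $\Theta_{11}$ is $n\times n$.
The systems $Z=[A\ B]$ consistent with the data form the set
\[
\Ce:=\{Z\colon X_1^\m-ZS=[I\ \,{-Z}]E\text{ for some $E$ with }EE^\top\preceq\Theta\},
\]
which contains $Z^\star$.
By \cite[Prop.~1 and Sec.~IV]{source},
\begin{equation}
\label{qmi}
\Ce=\{Z\colon Z\sA Z^\top+Z\sB^\top+\sB Z^\top+\sC\preceq0\},
\end{equation}
where $\sA:=SS^\top-\Theta_{22}$, $\sB:=\Theta_{12}-X_1^\m S^\top$ and $\sC:=X_1^\m{X_1^\m}^\top-\Theta_{11}$.
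We encode the data in a quadratic form of $y\in\real^n$ and $\xi=(\xi_x,\xi_u)\in\real^n\times\real^m$, namely
\begin{equation}
\label{q}
q_\Theta(y,\xi):=\bmat{y\\-\xi}^\top\Theta\bmat{y\\-\xi}-\big|{X_1^\m}^\top y-S^\top\xi\big|^2
=-y^\top\sC y-2y^\top\sB\xi-\xi^\top\sA\xi .
\end{equation}
Thus $Z\in\Ce$ if and only if $q_\Theta(y,Z^\top y)\ge0$ for all $y$.

The result that we extend is \cite[Thm.~1]{source}.
It assumes the signal-to-noise condition $\sA\succ0$.
It states that there are $K$ and $P\succ0$ with
\begin{equation}
\label{quadratic}
(A+BK)P(A+BK)^\top\prec P\qquad\forall[A\ B]\in\Ce
\end{equation}
if and only if there are $Y$ and $P\succ0$ with
\begin{equation}
\label{oldlmi}
\bmat{-P-\sC&0&\sB\\0&-P&\smat{P&Y^\top}\\\sB^\top&\smat{P\\Y}&-\sA}\prec0 .
\end{equation}

In place of \eqref{quadratic}, we ask for a map $\kappa\colon\real^n\to\real^m$, with no regularity imposed, and continuous positive definite functions $V$ and $\alpha$, with $V$ radially unbounded, such that
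\begin{equation}
\label{lyap}
V(Ax+B\kappa(x))\le V(x)-\alpha(x)\qquad\forall x\in\real^n,\ \forall[A\ B]\in\Ce .
\end{equation}
To include controllers with memory, we call $\rho\in(0,1)$ an \emph{achievable rate} if there are a causal controller $u(k)=\kappa_k(x(0),\dots,x(k))$ and a constant $C$ such that
\begin{equation}
\label{rate}
|x(k)|\le C\rho^k|x(0)|\qquad\forall k\ge0
\end{equation}
along $x(k+1)=Z_k\smat{x(k)\\u(k)}$, for every $x(0)$ and every sequence $Z_0,Z_1,\dots$ in $\Ce$.

\begin{problem}
\label{pr:design}
From the data and $\Theta$ alone, characterize solvability of \eqref{lyap} by convex conditions, and construct $\kappa$ and $V$ whenever they exist.
\end{problem}

\begin{problem}
\label{pr:gain}
Determine by how much these conditions can enlarge the energy bound tolerated by \eqref{oldlmi}.
\end{problem}

\begin{remark}
\label{rem:scope}
As in \cite{source}, necessity refers to the set $\Ce$ and to a common Lyapunov function.
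The set $\Ce$ ignores that consecutive vectors $\epsilon(k)$ overlap.
A common Lyapunov function certifies stability also when the parameters vary in $\Ce$ over time.
Controllers that exploit constant parameters by learning online, such as those of \cite{shakouri}, solve a different problem.
$\hfill\triangleleft$
\end{remark}

\section{Controller design for arbitrary common Lyapunov functions}
\label{sec:design}

This section solves Problem~\ref{pr:design}.
Since $\sA\succ0$ is not assumed, we first describe the set $\Ce s:=\{Zs\colon Z\in\Ce\}$ of successors of a state-input pair $s\in\real^{n+m}$.

\begin{lemma}
\label{lem:succ}
Suppose that $\Ce s$ is bounded for some $s\ne0$.
Then $\sA\succeq0$ and, with $\sZ:=-\sB\sA^\dagger$ and $\sQ:=\sB\sA^\dagger\sB^\top-\sC$,
\begin{equation}
\label{normal}
q_\Theta(y,\xi)=y^\top\sQ y-\big|\sA^{1/2}(\xi-\sZ^\top y)\big|^2,\qquad\sQ\succeq0,\qquad\rank\sQ\le\rank\Theta .
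\end{equation}
Moreover, every $s$ for which $\Ce s$ is bounded can be written as $s=\sA^{1/2}b$ with $b\in\im\sA$.
For such $s$ and any factorization $\sQ=FF^\top$,
\begin{equation}
\label{succ}
\sZ s+|b|Fw\in\Ce s\qquad\text{whenever }|w|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Ce s$ be bounded with $s\neq0$.
For $v\in\real^{n+m}$ put $g:=(Z^\star\sA+\sB)v$.
Replacing $Z^\star$ by $Z^\star+hv^\top$ changes the matrix in \eqref{qmi} by
\begin{equation}
\label{change}
(v^\top\sA v)hh^\top+hg^\top+gh^\top
\end{equation}
and changes $Z^\star s$ by $(v^\top s)h$.
The new system is in $\Ce$ if \eqref{change} is negative semidefinite.

If $\sA\not\succeq0$, choose $v$ with $v^\top\sA v<0$ and $v^\top s\ne0$.
Take $h=-tg$ if $g\ne0$, and $h=th_0$ with any $h_0\ne0$ otherwise.
Then \eqref{change} is negative semidefinite for all $t>0$, so $\Ce s$ is unbounded.
Hence $\sA\succeq0$.

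If $\sA v_0=0$ and $\sB v_0\ne0$, take $v=v_0+\varepsilon s$ and $h=-tg$ with $t=\varepsilon^{-2}(1+s^\top\sA s)^{-1}$.
Since $t\,v^\top\sA v\le1$, \eqref{change} is negative semidefinite.
As $\varepsilon\to0$, we have $g\to\sB v_0$ and $t|v^\top s|\to\infty$, so $\Ce s$ is again unbounded.
Hence $\ker\sA\subseteq\ker\sB$.

Completing the square in \eqref{q} now gives the identity in \eqref{normal}.
Evaluating it at $\xi=Z^\star{}^\top y$ gives $\sQ\succeq0$.
Evaluating it at $\xi=\sZ^\top y$ gives $\sQ\preceq[I\ \,{-\sZ}]\Theta[I\ \,{-\sZ}]^\top$, and so the rank bound.
It also shows that $\Ce=\{Z\colon(Z-\sZ)\sA(Z-\sZ)^\top\preceq\sQ\}$.
This set contains $\sZ+hv^\top$ for all $h$ and all $v\in\ker\sA$, so $\Ce s$ can be bounded only if $s\in\im\sA$.
For $b\ne0$ and $|w|\le1$ it contains $\sZ+|b|^{-1}Fwb^\top(\sA^\dagger)^{1/2}$, which gives \eqref{succ}.
The case $b=0$ is trivial.
\end{proof}

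Our design looks for a convex set of state-input pairs that every $Z\in\Ce$ maps into the interior of its own projection on the state space.
If $H$ is the support function of the set, this reads $H(Z^\top y)<H(y,0)$ for $y\ne0$.
The condition is linear in $H^{2d}$ and does not contain the feedback.
For $d\ge1$, we are led to the following LMI, denoted by $\LMI_d(\Theta)$:
\begin{subequations}
\label{lmi}
\begin{align}
&\text{find}&&\text{an sos-convex form $p(\xi)$ of degree $2d$ and an sos form $\sigma(y,\xi)$ of degree $2d-2$}\\
&\text{s.t.}&&p(y,0)-p(\xi)-\sigma(y,\xi)\,q_\Theta(y,\xi)-|y|^{2d}\quad\text{is sos.}\label{lmi:main}
\end{align}
\end{subequations}
Here $p(y,0)$ is $p$ evaluated at $\xi_x=y$, $\xi_u=0$.
With a solution $p$ we associate
\begin{equation}
\label{controller}
\hat y(x):=\arg\min_{y}\big\{p(y,0)-x^\top y\big\},\qquad
\kappa(x):=\nabla_{\xi_u}p(\hat y(x),0),\qquad
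V(x):=\max_{p(y,0)\le1}x^\top y .
\end{equation}

\begin{theorem}
\label{thm:exact}
For any data satisfying \eqref{energy}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\LMI_d(\Theta)$ is feasible for some $d\ge1$;
\item[(ii)] \eqref{lyap} is solvable;
\item[(iii)] some rate $\rho\in(0,1)$ is achievable.
\end{enumerate}
If $p$ solves $\LMI_d(\Theta)$, then $\kappa$ in \eqref{controller} is well defined, continuous and homogeneous of degree one, $V$ is a norm, and for some $\lambda<1$
\begin{equation}
\label{contraction}
V(Ax+B\kappa(x))\le\lambda V(x)\qquad\forall x\in\real^n,\ \forall[A\ B]\in\Ce .
\end{equation}
In particular, $u=\kappa(x)$ makes the origin of \eqref{plant} globally exponentially stable.
If $\rho$ is achievable and $r:=\max\{1,\min\{n,\rank\Theta\}\}$, then $\LMI_d(\Theta)$ is feasible for every $d$ with
\begin{equation}
\label{degree}
\beta_{r,d}\,\rho^{2d}<1,
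\end{equation}
and hence for all large $d$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii).
Set $\xi=Z^\top y$ in \eqref{lmi:main}.
Since $q_\Theta(y,Z^\top y)\ge0$ for $Z\in\Ce$,
\begin{equation}
\label{dual}
0\le p(Z^\top y)\le p(y,0)-|y|^{2d}\qquad\forall y,\ \forall Z\in\Ce .
\end{equation}
As $\Ce$ is nonempty, $p(y,0)\ge|y|^{2d}$.
The function $H:=p^{1/(2d)}$ is the gauge of the symmetric convex set $\{p\le1\}$, so it is a seminorm.
Then $H(\cdot,0)$ is a norm, and $V$ is its dual norm.
Define $\lambda\in[0,1)$ by $\lambda^{2d}:=1-1/\max_{|y|=1}p(y,0)$.
By \eqref{dual},
\begin{equation}
\label{dual2}
H(Z^\top y)\le\lambda H(y,0)\qquad\forall y,\ \forall Z\in\Ce .
\end{equation}

A polynomial that is affine on a segment is affine on the line through it.
This is incompatible with $p(y,0)\ge|y|^{2d}$, so $p(\cdot,0)$ is strictly convex and $\hat y(x)$ exists and is unique.
Comparison with $y=0$ gives $|\hat y(x)|^{2d-1}\le|x|$.
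Since limits of minimizers are minimizers, $\hat y$ and $\kappa$ are continuous.
Homogeneity of $\kappa$ follows from $\hat y(t^{2d-1}x)=t\hat y(x)$.

Let $x\ne0$ and $\xi_0:=(\hat y(x),0)$.
The optimality condition for $\hat y(x)$ shows that $\xi_0\neq0$ and
\[
s:=(x,\kappa(x))=\nabla p(\xi_0)=t\,\nabla H(\xi_0),\qquad t:=2d\,H(\xi_0)^{2d-1}>0 .
\]
Because $H$ is a seminorm, $s^\top\xi\le tH(\xi)$ for all $\xi$, with equality at $\xi_0$.
The equality reads $x^\top\hat y(x)=tH(\hat y(x),0)$, so $V(x)\ge t$.
The inequality and \eqref{dual2} give
\[
V(Zs)=\max_{H(y,0)\le1}s^\top Z^\top y\le\lambda t\le\lambda V(x)\qquad\forall Z\in\Ce .
\]
This proves \eqref{contraction}, and \eqref{lyap} with $\alpha=(1-\lambda)V$.

(ii)$\Rightarrow$(iii).
Let $\bar v:=\max_{|x|=1}V(x)$, and choose $\underline v\in(0,\bar v)$ such that $V(x)\le\underline v$ implies $|x|\le1/2$.
On the compact set $\{\underline v\le V\le\bar v\}$, $\alpha$ has a positive minimum.
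Hence there is $N$ such that, for $u=\kappa(x)$, $|x(0)|=1$ and any sequence in $\Ce$, the state stays in the compact set $\{V\le\bar v\}$ and $|x(N)|\le1/2$.
For $iN\le k<(i+1)N$, apply $u(k)=|x(iN)|\,\kappa\big(x(k)/|x(iN)|\big)$, or $u(k)=0$ if $x(iN)=0$.
This controller achieves $\rho=2^{-1/N}$.

(iii)$\Rightarrow$(i).
Fix a controller satisfying \eqref{rate} and a level $d$ satisfying \eqref{degree}, and write $\beta:=\beta_{r,d}$.
By \eqref{rate}, $\Ce s(k)$ is bounded for every pair $s(k)=(x(k),u(k))$ that occurs in closed loop.
Lemma~\ref{lem:succ} therefore applies.
It gives $s(k)=\sA^{1/2}b(k)$ with $b(k)\in\im\sA$, and $\sQ=FF^\top$ for some $F\in\real^{n\times r}$.

We run the closed loop at random.
By \eqref{moments} in dimension $n$ and a rescaling, there is a random $x(0)$ with finitely many values such that $\Ex(x(0)^\top y)^{2d}=|y|^{2d}$.
Let $w(0),w(1),\dots$ be copies of $w\in\real^r$, independent of each other and of $x(0)$, and set
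\begin{equation}
\label{chain}
x(k+1):=\sZ s(k)+|b(k)|Fw(k).
\end{equation}
By \eqref{succ}, every realization is a closed-loop trajectory for some sequence in $\Ce$.
Thus $|x(k)|\le C_1\rho^k$ for a deterministic $C_1$, and each $s(k)$ has finitely many values.

We may also assume that $|s(k)|+|b(k)|\le C_2\rho^k$ for a deterministic $C_2$.
If $F\ne0$, fix a unit vector $w_0$ with $Fw_0\ne0$.
Both $\sZ s(k)\pm|b(k)|Fw_0$ are possible next states, so $|b(k)|\,|Fw_0|\le C_1\rho^{k+1}$, and the bound follows.
If $F=0$, keep the states and replace $s(k)$ by the least-norm $s\in\im\sA$ with $[I\ 0]s=x(k)$ and $\sZ s=x(k+1)$.
This vector depends linearly on $(x(k),x(k+1))$, and \eqref{chain} is preserved.

Now apply Proposition~\ref{prop:step} with
\[
\ell=(\sZ s(k))^\top y,\qquad z=F^\top y,\qquad\eta=\sA^{1/2}(\xi-\sZ^\top y),\qquad b=b(k).
\]
Then $\ell+b^\top\eta=s(k)^\top\xi$ and $\ell+|b|\,w(k)^\top z=x(k+1)^\top y$, while $|z|^2-|\eta|^2=q_\Theta$ by \eqref{normal}.
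Since $w(k)$ is independent of $s(k)$, averaging \eqref{step} over $s(k)$ shows that
\begin{equation}
\label{onestep}
\beta\,\Ex\big(x(k+1)^\top y\big)^{2d}-\Ex\big(s(k)^\top\xi\big)^{2d}-\sigma_kq_\Theta\quad\text{is sos},
\end{equation}
for an sos form $\sigma_k$ whose coefficients are $O(\rho^{2dk})$.
By \eqref{degree}, the series
\[
p(\xi):=\sum_{k\ge0}\beta^k\,\Ex\big(s(k)^\top\xi\big)^{2d},\qquad\sigma:=\sum_{k\ge0}\beta^k\sigma_k
\]
converge coefficientwise.
The cones of Section~\ref{sec:notation} are closed, so $p$ is sos-convex and $\sigma$ is sos.
Moreover,
\[
\sum_{k\ge0}\beta^{k+1}\,\Ex\big(x(k+1)^\top y\big)^{2d}=p(y,0)-|y|^{2d}.
\]
Multiplying \eqref{onestep} by $\beta^k$ and summing over $k$ gives \eqref{lmi:main}.
By \eqref{beta}, condition \eqref{degree} holds for all large $d$.
\end{proof}

By Theorem~\ref{thm:exact}, neither memory nor discontinuity helps against parameters that vary in $\Ce$.
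The order of the matrices in $\LMI_d$ does not depend on $T$ and, for fixed $d$, is polynomial in $n+m$.
By \eqref{degree}, a fixed level suffices for all $n$ and $m$ once $\rho$ and $\rank\Theta$ are fixed.
For $\Theta$ of full rank, the level guaranteed by \eqref{degree} grows with $n$.
Infeasibility of one level does not rule out \eqref{lyap}, but it does rule out every rate $\rho<\beta_{r,d}^{-1/(2d)}$.

We next place the earlier conditions in the sequence \eqref{lmi}.

\begin{proposition}
\label{prop:first}
If $\sA\succ0$, then $\LMI_1(\Theta)$ is feasible if and only if \eqref{oldlmi} is.
For any data, if $\LMI_1(\Theta)$ is feasible, then so is $\LMI_d(\Theta)$ for every $d$.
Finally, a solution of $\LMI_d(\Theta')$ with $\Theta'\succeq\Theta$ also solves $\LMI_d(\Theta)$.
\end{proposition}

\begin{proof}
For $d=1$, write $p(\xi)=\xi^\top\Pi\xi$, with $\smat{P\\Y}$ the first $n$ columns of $\Pi$.
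Then \eqref{controller} gives $\kappa(x)=YP^{-1}x$ and $V(x)^2=x^\top P^{-1}x$.
So \eqref{contraction} implies \eqref{quadratic}, and \eqref{oldlmi} is feasible by \cite[Thm.~1]{source}.
Conversely, given \eqref{oldlmi}, put $\Pi:=\smat{P\\Y}P^{-1}\smat{P\\Y}^\top$.
A Schur complement gives $\smat{-P-\sC&\sB\\\sB^\top&\Pi-\sA}\prec0$.
Evaluated at $(y,-\xi)$, this says that $p(y,0)-p(\xi)-q_\Theta$ is positive definite, so a multiple of $(p,1)$ solves $\LMI_1(\Theta)$.

Let $(p,\sigma)$ solve $\LMI_1(\Theta)$, and put $f:=p(y,0)$ and $g:=p(\xi)+|y|^2$.
By \eqref{powers}, $f^d-g^d-\sigma'q_\Theta$ is sos for some sos form $\sigma'$.
Also $g^d-p(\xi)^d-|y|^{2d}$ is sos and $p^d$ is sos-convex, so $(p^d,\sigma')$ solves $\LMI_d(\Theta)$.
The last claim holds because $q_{\Theta'}-q_\Theta$ is sos.
\end{proof}

In $\LMI_1$, one can always lower $\Pi$ to $\smat{I\\K}P\smat{I\\K}^\top$ with $K=YP^{-1}$.
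Up to scaling, this gives the condition of \cite[Sec.~III-D]{ks} for the bound \eqref{energy}, whether or not $\sA\succ0$.

\begin{remark}
Evaluating $\kappa(x)$ takes one unconstrained convex minimization in $n$ variables.
If the errors persist in operation, so that $u=\kappa(x+e_x)-e_u$, then \eqref{contraction} and the triangle inequality give
$V(x^+)\le\lambda V(x)+\lambda V(e_x)+V(A^\star e_x+B^\star e_u)$.
The closed loop is thus input-to-state stable with respect to both errors.
$\hfill\triangleleft$
\end{remark}

\section{Error energy tolerated at each level}
\label{sec:upper}

We turn to Problem~\ref{pr:gain} and bound the benefit of level $d$ by a constant that depends on $d$ alone.

\begin{theorem}
\label{thm:upper}
For any data satisfying \eqref{energy} and any $d\ge1$, feasibility of $\LMI_d(\gamma_d\Theta)$ implies feasibility of $\LMI_1(\Theta)$.
\end{theorem}

\begin{proof}
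Let $(p,\sigma)$ solve $\LMI_d(\gamma_d\Theta)$.
It also solves $\LMI_d(\Theta)$, so \eqref{contraction} holds and Lemma~\ref{lem:succ} applies.
Let $J$ be the orthogonal projector on $\im\sA$, which is the identity when $\sA\succ0$.
By \eqref{normal}, $q_\Theta(y,\xi)=q_\Theta(y,J\xi)$.
Taking $y=0$ and $\xi\in\ker\sA$ in \eqref{lmi:main} shows that the seminorm $p^{1/(2d)}$ vanishes on $\ker\sA$.
Hence $p(\xi)=p(J\xi)$ for all $\xi$.

On the space $\real^n\times\im\sA$, consider the convex cone of quadratic forms
\begin{equation}
\label{cone}
(y,\xi)\mapsto\tilde y^\top\Pi\tilde y-\xi^\top\Pi\xi-\tau q_\Theta(y,\xi),\qquad\tilde y:=J\smat{y\\0},\quad\Pi\succeq0,\quad\tau\ge0 .
\end{equation}
If one of them is positive definite, then a multiple of the pair $(\xi^\top J\Pi J\xi,\ \tau)$ solves $\LMI_1(\Theta)$.
Suppose that none is.
Separating the cone from the positive definite forms gives a nonzero covariance on this space under which all forms \eqref{cone} have nonpositive mean.
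Let $(y,\xi)$ be a centered Gaussian vector with this covariance.
Then
\begin{equation}
\label{gauss}
\Ex\,q_\Theta(y,\xi)\ge0,\qquad\Ex\,\xi\xi^\top\succeq\Ex\,\tilde y\tilde y^\top .
\end{equation}
If $y=0$ almost surely, then $\Ex\,q_\Theta=-\Ex\,\xi^\top\sA\xi<0$.
So $\Ex|y|^{2d}>0$.

By the second relation in \eqref{gauss}, $\xi$ is distributed as $\tilde y$ plus an independent centered Gaussian vector.
Jensen's inequality gives $\Ex\,p(\xi)\ge\Ex\,p(\tilde y)=\Ex\,p(y,0)$.
Taking the expectation of the sos form in $\LMI_d(\gamma_d\Theta)$, we obtain
\[
\Ex[\sigma\,q_{\gamma_d\Theta}]\le-\Ex|y|^{2d}<0 .
\]
On the other hand, \eqref{q} writes $q_\Theta=a-b$ and $q_{\gamma_d\Theta}=\gamma_da-b$ with nonnegative quadratic forms $a$ and $b$.
The first relation in \eqref{gauss} is $\Ex\,b\le\Ex\,a$.
Since $(y,\xi)$ is a linear image of a standard Gaussian vector, Proposition~\ref{prop:fejer}(a) gives $\Ex[\sigma\,q_{\gamma_d\Theta}]\ge0$, a contradiction.
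\end{proof}

\section{An example showing sharpness}
\label{sec:example}

We complete the solution of Problem~\ref{pr:gain} with a sampled harmonic oscillator, which we treat analytically.

\begin{theorem}
\label{thm:sharp}
Let $d\ge2$, $1\le c<\gamma_d$ and $0<\theta\le1/\gamma_d$.
There are a plant \eqref{plant} with $n=2$, $m=1$ and data from one trajectory with $T=3$, satisfying \eqref{energy} for $\Theta=\theta I$, such that:
\begin{enumerate}
\item[(a)] the condition $\sA\succ0$ holds both for $\Theta$ and for $c\Theta$;
\item[(b)] $\LMI_1(\Theta)$, and hence \eqref{oldlmi}, is infeasible;
\item[(c)] $\LMI_d(c\Theta)$ is feasible.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Plant and bound.}
For $\omega\in(0,\pi/d)$, let $R$ be the planar rotation by $\omega$, and set
\[
A^\star=R,\qquad B^\star=B:=(0,\sqrt{2\theta}),\qquad\Lambda:=\operatorname{diag}(1,\omega),\qquad\Theta=\theta\operatorname{diag}(\Lambda^2,\Lambda^2,1).
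\]
It suffices to prove (a)--(c) for this bound.
Indeed, the change of units $x\mapsto\Lambda^{-1}x$ turns it into $\theta I$.
With $y\mapsto\Lambda y$ and $\xi_x\mapsto\Lambda\xi_x$, the program \eqref{lmi} is unchanged, except that $|y|^{2d}$ becomes the $d$-th power of another positive definite quadratic form.
By \eqref{powers}, a rescaling of $(p,\sigma)$ compensates for this in either direction.

Let $a(y):=|\Lambda y|^2+|\Lambda R^\top y|^2$, take $\sigma_0$ from Proposition~\ref{prop:fejer}(b), and put
\[
f(y):=\sigma_0(y)\big((B^\top y)^2-c\theta\,a(y)\big),\qquad\mu:=\langle f\rangle .
\]
As $\omega\to0$, $a(y)\to2y_1^2$, so $\mu\to2\theta(\gamma_d-c)\langle\sigma_0y_1^2\rangle>0$.
We fix $\omega$ such that $\mu>0$.

\emph{Data.}
Let the actual errors be zero and $x(0)=Me$, with $e:=(1,0)$ and $M$ to be chosen large.
Let $U_0^\m$ be the row $[1\ \ {-2\cos\omega}\ \ 1]$ scaled to unit length.
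As $M\to\infty$, $X_0^\m/M\to\Phi:=[e\ \ Re\ \ R^2e]$.
The matrix $\Phi$ has rank two, and $\Phi\,{U_0^\m}^\top=0$ by the Cayley--Hamilton theorem.
Since $X_1^\m=RX_0^\m+BU_0^\m$,
\begin{equation}
\label{residual}
S^\top\xi-{X_1^\m}^\top y={X_0^\m}^\top(\xi_x-R^\top y)+{U_0^\m}^\top(\xi_u-B^\top y).
\end{equation}

\emph{Proof of (a).}
Replace the variable $\xi_x$ by $\zeta:=M(\xi_x-R^\top y)$.
By \eqref{residual}, as $M\to\infty$, the form $q_{c\Theta}$ in the variables $(y,\zeta,\xi_u)$ converges to
\[
q_\infty:=c\theta\big(a(y)+\xi_u^2\big)-|\Phi^\top\zeta|^2-(\xi_u-B^\top y)^2 .
\]
Since $c\theta<1$, the restriction of $q_\infty$ to $y=0$ is negative definite.
By \eqref{q}, for large $M$ the condition $\sA\succ0$ holds for $c\Theta$, and then also for $\Theta$.

\emph{Proof of (b).}
Take $\xi=(R^\top y,0)$.
By \eqref{residual}, $q_\Theta=\theta(a(y)-2y_2^2)$, whose mean over the circle is $\theta\omega^2>0$.
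For every $p$, the mean of $p(y,0)-p(R^\top y,0)$ is zero.
For $d=1$, $\sigma$ is a nonnegative constant, so the form in \eqref{lmi:main} has mean at most $-1$ and is not sos.

\emph{Proof of (c).}
In polar coordinates, forms of degree $2d$ in $y$ are the real combinations of $|y|^{2d}e^{2\mathrm{i}k\vartheta}$ with $|k|\le d$.
Composition with $R^\top$ multiplies these functions by $e^{-2\mathrm{i}k\omega}$, which differs from one for $k\ne0$.
Hence there is a form $\psi$ of degree $2d$ with
\[
\psi(y)-\psi(R^\top y)+f(y)=\mu|y|^{2d}.
\]
Put $\varphi(y):=2\sigma_0(y)B^\top y$ and $D:=\psi(y)-\psi(R^\top y)+\xi_u\varphi(y)$.
Expanding $q_\infty$ gives
\begin{equation}
\label{limit}
D-\sigma_0q_\infty=\mu|y|^{2d}+\sigma_0(y)\big((1-c\theta)\xi_u^2+|\Phi^\top\zeta|^2\big).
\end{equation}
For small $\delta>0$, the quadratic form $\nu:=|y|^2-\delta q_\infty$ is positive definite in $(y,\zeta,\xi_u)$.
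By \eqref{powers}, $|y|^{2d}=\nu^d+\sigma_1q_\infty$ with $\sigma_1$ sos.
With $\sigma:=\sigma_0+\mu\sigma_1$, \eqref{limit} shows that $D-\sigma q_\infty$ is $\mu\nu^d$ plus an sos form.
It is therefore an interior point of the sos cone.

For $\varepsilon>0$, define
\[
p(\xi):=\varepsilon^{-3}\big(|\xi_x|^2+\varepsilon^4\xi_u^2\big)^d+\psi(\xi_x)-\xi_u\,\varphi(R\xi_x).
\]
In the variable $v=(\xi_x,\varepsilon^2\xi_u)$, we have $\varepsilon^3p=|v|^{2d}+O(\varepsilon)$ coefficientwise.
So $p$ is sos-convex for small $\varepsilon$.
Since $|R^\top y|=|y|$, we also have $p(y,0)-p(R^\top y,\xi_u)=D+O(\varepsilon)$.
Fix $\varepsilon$ so small that $p$ is sos-convex and
\[
p(y,0)-p(R^\top y,\xi_u)-\sigma q_\infty
\]
is an interior point of the sos cone.
As $M\to\infty$, the form
\[
p(y,0)-p(R^\top y+\zeta/M,\ \xi_u)-\sigma q_{c\Theta}
\]
converges to this point.
For large $M$ it is thus still sos after a small positive multiple of $|y|^{2d}$ is subtracted.
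Returning to the variable $\xi_x$ and rescaling $(p,\sigma)$ gives a solution of $\LMI_d(c\Theta)$.
\end{proof}

Theorem~\ref{thm:sharp} shows that $\gamma_d$ cannot be lowered in Theorem~\ref{thm:upper}.
Already the quartic program $\LMI_2$ can tolerate any factor below three more error energy than \eqref{oldlmi}.
Choosing $c=\gamma_{d-1}$ and applying Theorem~\ref{thm:upper} gives data for which $\LMI_d(c\Theta)$ is feasible and all lower levels are not, so every level adds something.
Finally, $\gamma_d\to\infty$.
For every $c\ge1$ there are therefore data with $n=2$ and $m=1$ for which \eqref{oldlmi} fails at the bound $\Theta$, while the feedback \eqref{controller} stabilizes all systems consistent with the bound $c\Theta$.

\section{Conclusions}
\label{sec:concl}

For input-state data with energy-bounded measurement errors, stabilization of all consistent systems with a common Lyapunov function has been characterized by a sequence of LMIs.
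The characterization restricts neither the feedback nor the shape of the Lyapunov function, and needs no signal-to-noise condition.
The known LMI is the first level, and the supremum of the factor gained in tolerated energy at level $d$ is exactly $\cot^2(\pi/(2d+2))$.
This supremum is approached by specially constructed data, and we have not studied numerically the gain on typical data.
Open questions are whether the level in \eqref{degree} can be bounded independently of $r$, and whether a similar exact result holds for instantaneous error bounds.

\begin{thebibliography}{99}

\bibitem{source}
A.~Bisoffi, L.~Li, C.~De~Persis, and N.~Monshizadeh, ``Controller synthesis for input-state data with measurement errors,'' arXiv:2402.04157, 2024.

\bibitem{slemma}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.

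\bibitem{petersen}
A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol.~145, 2022.

\bibitem{ks}
T.~Kaminaga and H.~Sasahara, ``Data informativity under data perturbation,'' \emph{IEEE Trans. Autom. Control}, early access, 2026, arXiv:2505.01641.

\bibitem{miller}
J.~Miller, T.~Dai, and M.~Sznaier, ``Data-driven stabilizing and robust control of discrete-time linear systems with error in variables,'' arXiv:2210.13430, 2022.

\bibitem{blanchini}
F.~Blanchini, ``Nonquadratic Lyapunov functions for robust control,'' \emph{Automatica}, vol.~31, 1995.

\bibitem{bm}
F.~Blanchini and A.~Megretski, ``Robust state feedback control of LTV systems: Nonlinear is better than linear,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.

\bibitem{lima1}
T.~Alves~Lima, M.~Della~Rossa, and A.~Girard, ``Feedback stabilization of switched systems under arbitrary switching: A convex characterization,'' preprint, 2025.

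\bibitem{lima2}
T.~Alves~Lima, M.~Della~Rossa, and A.~Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709, 2026.

\bibitem{aj}
A.~A. Ahmadi and R.~M. Jungers, ``SOS-convex Lyapunov functions and stability of difference inclusions,'' arXiv:1803.02070, 2018.

\bibitem{ltj}
B.~Legat, P.~Tabuada, and R.~M. Jungers, ``Sum-of-squares methods for controlled invariant sets with applications to model-predictive control,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol.~36, 100858, 2020.

\bibitem{lj}
B.~Legat and R.~M. Jungers, ``Geometric control of algebraic systems,'' arXiv:2101.06990, 2021.

\bibitem{bn}
V.~D. Blondel and Y.~Nesterov, ``Computationally efficient approximations of the joint spectral radius,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~27, 2005.

\bibitem{pj}
P.~A. Parrilo and A.~Jadbabaie, ``Approximation of the joint spectral radius using sum of squares,'' \emph{Linear Algebra Appl.}, vol.~428, 2008.

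\bibitem{shakouri}
A.~Shakouri, M.~Heidema, and H.~J. van Waarde, ``Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback,'' arXiv:2608.19010, 2026.

\bibitem{fejer}
L.~Fej\'er, ``\"Uber trigonometrische Polynome,'' \emph{J. Reine Angew. Math.}, vol.~146, pp.~53--82, 1916.

\end{thebibliography}

\end{document}
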